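# A SHARP KURTOSIS THRESHOLD FOR OPTIMALLY BOUNDED SCORE FUNCTIONS, WITH APPLICATIONS TO LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how large the sensitivity bound $b$ must be for the score of Stefanski, Carroll & Ruppert (1985) to be well defined and efficient. Suppose that the likelihood score has dimension $p$ and finite kurtosis $\kappa$, as defined below. If $b^2\ge\kappa+4\sqrt p$, the equations defining the bounded score have exactly one solution, and its efficiency exceeds $0.89$ for every linear combination of the parameters. No symmetry is assumed. Under this condition no choice of score with the same bound can guarantee more than $25/27$. For $b^2<\kappa$ there may be no solution.

As $b\to\infty$, with the dimension unrestricted, we find the exact worst-case efficiency as a function of $\kappa/b^2$. It falls continuously from $1$ to about $0.892$ and then jumps to zero when the ratio reaches one. The jump occurs in logistic models where another score with the same bound is almost fully efficient.

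*Some key words:* Bounded influence; Bounded leverage; Efficiency bound; Kurtosis; Logistic regression; Multivariate location and scatter.

## 1. INTRODUCTION

Let a response $Y$ have conditional density $f(y;x^T\theta)$ given a $p$-vector of covariates $X=x$, and let $\ell$ be the likelihood score of one observation. Stefanski, Carroll & Ruppert (1985), extending Krasker & Welsch (1982), replace $\ell$ by

$$\psi_{BI}=(\ell-C)\min\big[1,\;b\,\{(\ell-C)^TB^{-1}(\ell-C)\}^{-1/2}\big],\tag{1.1}$$

where the vector $C$ and the positive definite matrix $B$ solve

$$E(\psi_{BI})=0,\qquad E(\psi_{BI}\psi_{BI}^T)=B.\tag{1.2}$$

They state that a solution exists when $b$ is large enough, and they prove that any solution has an optimality property.

This leaves a user with three questions. How large must $b$ be? Is the solution unique? How much efficiency can be lost? The optimality theorem does not settle the last two, because it measures both variance and influence in a metric derived from the solution itself.

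The optimality theory is developed further by Hampel et al. (1986, Ch. 4) and Rieder (1994, Ch. 5), and for conditionally unbiased scores by Künsch, Stefanski & Carroll (1989). Ruppert (1985) shows that there need not be a score which is best for all linear combinations. Müller (1998) studies the determinant criterion in linear models.

Equations (1.2) also define an M-functional of location and scatter, a multivariate form of Proposal 2 of Huber (1964). For such functionals Maronna (1976), Huber (1981, Ch. 8) and Tyler (1988) relate existence to the mass carried by subspaces. The classical uniqueness theorems for $p\ge2$ assume symmetry or a known centre. Kent & Tyler (1991) and Dudley, Sidenko & Wang (2009) remove this assumption for multivariate $t$ weights, by a device that is special to those weights (Kent, Tyler & Vardi, 1994). Dümbgen, Pauly & Schweizer (2015) give a survey. We know of no published sharp moment condition for (1.2), or sharp efficiency guarantee for (1.1).

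We show that one computable number answers all three questions. Once $b^2$ is a little above the kurtosis of $\ell$, the score exists, is unique, and has a worst-case efficiency that can be improved by only a few per cent. Just below that level it can fail to exist. In high dimension it can also have efficiency near zero while an equally robust competitor has efficiency near one.

Section 2 gives the guarantees for a general model. Section 3 treats logistic regression and gives the designs that show sharpness. All proofs are in the Appendix.

## 2. THE GENERAL THEORY

### 2.1 Sensitivity and efficiency

The parameter $\theta$ is fixed throughout. We assume only that $E(\ell)=0$, that $E|\ell|^4<\infty$, and that the information $\mathcal I=E(\ell\ell^T)$ is nonsingular. The law of $\ell$ may be discrete or asymmetric.

For a score $\psi$ with mean zero, put

$$D_\psi=E(\psi\ell^T),\qquad W_\psi=E(\psi\psi^T),\qquad V_\psi=D_\psi^{-1}W_\psi(D_\psi^{-1})^T.$$

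Under the usual regularity conditions $V_\psi$ is the asymptotic covariance matrix of the M-estimator based on $\psi$. Our results concern these matrices themselves. The *self-standardized sensitivity* and the *efficiency* of $\psi$ are

$$s(\psi)=\sup(\psi^TW_\psi^{-1}\psi)^{1/2},\qquad 
\operatorname{eff}(\psi)=\min_{\lambda\ne0}\frac{\lambda^T\mathcal I^{-1}\lambda}{\lambda^TV_\psi\lambda},$$

with $\operatorname{eff}(\psi)=0$ if $D_\psi$ is singular. Thus $\operatorname{eff}(\psi)$ is the efficiency relative to maximum likelihood for the worst linear combination $\lambda^T\theta$.

Every solution of (1.2) has $s(\psi_{BI})\le b$. Two scores are *equivalent* if one is almost surely a fixed nonsingular matrix times the other.

### 2.2 A scalar measure of kurtosis and a unique solution

Let $\xi=\mathcal I^{-1/2}\ell$, and define the *kurtosis* of the model by

$$\kappa=\sup_f\frac{E(f^2|\xi|^2)}{E(f^2)},\tag{2.1}$$

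where $f$ ranges over nonzero affine functions of $\xi$. Equivalently, $\kappa$ is the largest eigenvalue of $E(|\xi|^2\tilde\xi\tilde\xi^T)$, where $\tilde\xi=(1,\xi^T)^T$. Taking $f=1$ shows that $\kappa\ge p$, and a normally distributed score has $\kappa=p+2$.

The block $E(|\xi|^2\xi\xi^T)$ is, up to a shift, the kurtosis matrix of Móri, Rohatgi & Székely (1993). Matrices of this kind are also used to set truncation levels in covariance estimation (Minsker, 2018).

**THEOREM 1.** *If*

$$b^2\ge\kappa+4\sqrt p,\tag{2.2}$$

*then equations* (1.2) *have exactly one solution* $(C,B)$.

*Remarks.* 1. Theorem 4(a) shows that there may be no solution when $b^2<\kappa$. For fixed $p\ge2$, condition (2.2) is therefore sharp up to an additive constant. Since $p\le\kappa$, it is also sharp up to the factor $1+4\kappa^{-1/2}$, uniformly in $p$.

2. In practice $C$ and $B$ are computed from the empirical distribution of the covariates, as in equations (2.12) and (2.13) of Stefanski et al. That is a special case of (1.2). A single eigenvalue calculation can thus certify that the sample equations have a unique solution at a given $\theta$.

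### 2.3 An efficiency guarantee

For $0<k\le1$ put

$$\tau=2\{1-(1-k)^{1/2}\}.\tag{2.3}$$

Let $v$ be the unique root in $(0,\tfrac12)$ of the first equation below, and define $e(k)$ by the second:

$$1-2v=\tau v^2(1-v-v^2),\qquad e(k)=\frac{v(2-3v)^2}{(1-2v^2)(1-v-v^2)}.\tag{2.4}$$

The function $e$ is continuous and nonincreasing, with $e(0+)=1$ and $e(1)\approx0.892$. Some values are given in Table 1.

**THEOREM 2.** *Under* (2.2),

$$\operatorname{eff}(\psi_{BI})\ \ge\ e\!\left(\frac{\kappa+3\sqrt p}{b^2}\right)\ >\ 0.89.$$

The guarantee holds for all linear combinations at once and does not deteriorate with the dimension. We shall see that the function $e$ cannot be improved.

## 3. APPLICATION TO LOGISTIC REGRESSION

### 3.1 The bounded leverage score

Now let $Y$ be binary, with $P(Y=1\mid X=x)=F_x=1/\{1+\exp(-x^T\theta)\}$, so that $\ell=(Y-F_X)X$. Write $m_x=\max(F_x,1-F_x)$. Stefanski et al. introduce a second score,

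$$\psi_{BL}=(Y-F_X)X\,\omega,\qquad \omega=\min\big[1,\;b/\{m_X(X^TQ^{-1}X)^{1/2}\}\big],$$

where $Q>0$ solves

$$Q=E\{F_X(1-F_X)\,\omega^2XX^T\}.\tag{3.1}$$

They give a condition on $b$ that is necessary, but not sufficient, for a solution. Our method supplies a sufficient condition together with an efficiency guarantee. Let $\kappa_L$ be the largest eigenvalue of

$$\mathcal I^{-1}E\{F_X(1-F_X)\,m_X^2\,(X^T\mathcal I^{-1}X)\,XX^T\}.$$

**THEOREM 3.** *If $b^2>\kappa_L$, then* (3.1) *has a solution, and every solution satisfies* $\operatorname{eff}(\psi_{BL})\ge e(\kappa_L/b^2)$.

### 3.2 Least favourable designs

At $\theta=0$ the law of $\ell$ is symmetric and $\kappa_L=\kappa$. By Lemma 3 of the Appendix, all solutions of (1.2) and (3.1) then give equivalent scores. The examples below therefore apply to both $\psi_{BI}$ and $\psi_{BL}$, and do not depend on a choice of solution.

For $0<k\le1$ define

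$$e^*(k)=\big[k\zeta^{3/2}+\{(1-k\zeta)(1-k\zeta^2)\}^{1/2}\big]^2,\qquad \zeta=\frac1{2+(4-3k)^{1/2}}.\tag{3.2}$$

In particular $e^*(1)=25/27$.

**THEOREM 4.** *Each of the following holds among logistic regressions with an intercept, finitely many design points and $\theta=0$.*

(a) *For every $p\ge2$ and $\kappa_0>p$ there is a design with $\kappa=\kappa_0$ for which* (1.2) *has no solution whenever $b^2<\kappa$.*

(b) *For every $0<k<1$ there is a sequence of designs and bounds, with $p\to\infty$, $b\to\infty$ and $\kappa/b^2\to k$, in which $\psi_{BI}$ has efficiency exactly $e(k)$ for one coefficient.*

(c) *For every $p\ge3$, $b^2>p$ and $\varepsilon>0$ there is a design for which* (1.2) *has a solution and*

$$\kappa<1+\frac{p-1}{p-2}\,b^2+\varepsilon,\qquad \operatorname{eff}(\psi_{BI})<\varepsilon,$$

*while another score $\psi$, with $E(\psi\mid X)=0$, satisfies*

$$s(\psi)\le b,\qquad \operatorname{eff}(\psi)>\Big(1-\frac1{b^2}\Big)\frac{p-2}{p-1}-\varepsilon.$$

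(d) *For every $0<k\le1$ there is a sequence of designs and bounds, with $p=2$, $b\to\infty$ and $\kappa/b^2\to k$, in which every score with $s(\psi)\le b$ has $\operatorname{eff}(\psi)\le e^*(k)$.*

Theorems 2 and 4 together determine the limiting worst case.

**COROLLARY 4.1.** *Fix $k>0$. Consider all sequences of models and bounds, of any dimensions, for which* (1.2) *has a solution, $b\to\infty$ and $\limsup\kappa/b^2\le k$. The smallest possible value of $\liminf\operatorname{eff}(\psi_{BI})$ is*

$$e(k)\quad\text{if }k<1,\qquad\qquad 0\quad\text{if }k\ge1.$$

*It is attained by logistic regressions. For $k\ge1$ it is attained along a sequence in which other scores with sensitivity at most $b$ have efficiency tending to one. The same statements hold for $\psi_{BL}$ in logistic models, with $\kappa_L$ and* (3.1) *in place of $\kappa$ and* (1.2).

*Remarks.* 1. Part (a) is the familiar obstruction of too much mass in a hyperplane (Maronna, 1976; Tyler, 1988). We include it to show that this obstruction is reached at $b^2=\kappa$.

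2. Part (d) limits every possible improvement of the method. Letting $k\uparrow1$ shows that no rule for choosing a score with sensitivity at most $b$ can guarantee efficiency above $25/27$ under (2.2).

3. Part (c) does not contradict the optimality theorem of Stefanski et al. In that example $\psi_{BI}$ is almost fully efficient for $p-2$ coefficients. The competitor gives up a little efficiency on these, when $p$ is large, and recovers nearly all of the information about another.

### 3.3 Example

On the basis of experience, Stefanski et al. take $b$ to be $1.5$ times the lower limit in their necessary condition. The population version of this rule is

$$b^2=2.25\,p\big/E\{F_X(1-F_X)/m_X^2\}.$$

Suppose that the model has an intercept and $p-1\ge1$ jointly normal covariates, and that the slopes are zero. Then $F_X=F$ and $m_X=m$ are constant, and $\kappa_L=(p+2)m^2/\{F(1-F)\}$. Hence

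$$\kappa_L/b^2=(p+2)/(2.25\,p)\le8/9,$$

whatever the event rate. Theorem 3 applies, and for $p=4$ it guarantees efficiency $e(2/3)\approx0.95$.

The rule does not, however, respond to the kurtosis of the design. At $\theta=0$ it always gives $b^2=2.25p$. By Theorem 4(a) and (c), the resulting score may then fail to exist, or for $p\ge3$ be arbitrarily inefficient.

### 3.4 Conclusions

The bound should be compared with the kurtosis of the score. Under (2.2), the construction of Stefanski et al. is unambiguous and its efficiency guarantee of $0.89$ is close to the ceiling of $25/27$. When $\kappa/b^2$ is allowed to exceed one by any fixed amount, no positive guarantee holds uniformly in the dimension.

Three points remain open. We do not know whether the term $4\sqrt p$ can be replaced by an absolute constant. Our proof that $e(k)$ is attained lets $p$ grow, so the worst case for fixed $p$ may be better. Finally, for $k<1$ the best limiting guarantee over all scores is located only within the interval $[e(k),e^*(k)]$.

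## APPENDIX

### Notation and preliminary bounds

Equations (1.2) are equivariant under nonsingular linear maps of $\ell$, and such maps change neither $\kappa$ nor the efficiency. For Theorems 1 and 2 we may therefore take $\ell=\xi$. Given a solution $(c,B)$, write

$$M=B^{-1/2},\qquad z=M(\xi-c),\qquad \omega=\min(1,b/|z|),\qquad\phi=\omega z.$$

Then (1.2) becomes

$$E(\phi)=0,\qquad E(\phi\phi^T)=I.\tag{A.1}$$

We write $\|\cdot\|_2$ for the $L^2$ norm and $|\cdot|_F$ for the Frobenius norm. The components of $\phi$ are orthonormal, so Bessel's inequality gives $|E(h\phi)|\le\|h\|_2$ for every scalar variable $h$. The same is true of $\xi$. Put

$$\bar\omega=E(\omega),\qquad\sigma^2=\operatorname{var}(\omega),\qquad\rho=\sigma/\bar\omega,\qquad\beta=(b^2-1)^{1/2},\qquad\eta=\sqrt p/\beta.$$

**LEMMA 1.** *Suppose that $k=(\kappa+3\sqrt p)/b^2<1$, and let $\tau$ be given by* (2.3). *Every solution satisfies*

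$$\tfrac12I\le B\le I,\qquad |c|\le\rho\le\eta/3,$$

*and, for every affine function $f$ of $\xi$,*

$$E(f^2|z|^2)\le\tau b^2E(f^2).\tag{A.2}$$

*Proof.* Note that $p\le\kappa<\beta^2$, so $\eta<1$. Since $c$ is the $\omega$-weighted mean of $\xi$,

$$B=E\{\omega^2(\xi-c)(\xi-c)^T\}\le E\{\omega(\xi-c)(\xi-c)^T\}\le E(\omega\xi\xi^T)\le I.$$

Let $a$ be the largest eigenvalue of $M$, and put $\mu=E(z)$ and $\delta=E(\omega^{-2}-1)$. The identity $|z|^2-|\phi|^2=b^2(\omega^{-2}-1)$ gives

$$b^2\delta=\operatorname{tr}M^2+|\mu|^2-p.$$

Also $\mu=E\{(\omega^{-1}-1)\phi\}$, so $|\mu|^2\le E\{(\omega^{-1}-1)^2\}\le\delta$. Therefore

$$|\mu|^2\le\delta\le(a^2-1)\eta^2.\tag{A.3}$$

Since $z=M\xi+\mu$, every affine $f$ with $E(f^2)=1$ satisfies

$$E(f^2|z|^2)\le(a\sqrt\kappa+|\mu|)^2\le a^2(\sqrt\kappa+\eta)^2\le a^2kb^2.\tag{A.4}$$

The last step uses $\eta\sqrt\kappa\le\sqrt p$ and $\eta^2\le1\le\sqrt p$.

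Next we bound $a$. For $0<s\le\frac12$,

$$\omega^2\ge2s-s^2|z|^2/b^2.\tag{A.5}$$

This is clear when $\omega=1$, and otherwise it says that $\omega^2+s^2\omega^{-2}\ge2s$. Choose a unit vector $u$ with $u^TBu=a^{-2}$, and let $f=u^T(\xi-c)/\{1+(u^Tc)^2\}^{1/2}$. Then $E(f^2)=1$ and

$$a^{-2}\ge E(f^2\omega^2)\ge2s-s^2a^2k.\tag{A.6}$$

If $a^2\ge2$, the choice $s=a^{-2}$ gives $k\ge1$, which is false. Hence $a^2<2$. The choice $s=\frac12$ gives $ka^4-4a^2+4\ge0$. The roots of this quadratic in $a^2$ are $2\{1\pm(1-k)^{1/2}\}/k$, and the larger exceeds $2$. Thus $ka^2\le\tau$, and (A.2) follows from (A.4).

Finally, $10w^2(1-w)\le1+w$ on $[0,1]$. For $w\le\frac23$ this follows from $w(1-w)\le\frac14$, and for $w\ge\frac23$ from $w^2(1-w)\le\frac4{27}$. Hence $(1-\omega)^2\le(\omega^{-2}-1)/10$. Using (A.3) and $a^2<2$,

$$\frac{\rho^2}{1+\rho^2}=\min_\lambda E\{(1-\lambda\omega)^2\}\le\frac\delta{10}\le\frac{\eta^2}{10}.$$

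As $\eta<1$, this gives $\rho\le\eta/3$. Since $c=E\{(\omega-\bar\omega)\xi\}/\bar\omega$, we also have $|c|\le\rho$. //

The next lemma solves a scalar moment problem by the standard method of a pointwise bound that is tight on the extremal distribution.

**LEMMA 2.** *Let $\tau>0$, and define $v$ and $e$ from $\tau$ by* (2.4). *If $0<\omega\le1$ is a random variable with $E(\omega^{-2};\,\omega<1)\le\tau$, then $(E\omega)^2/E(\omega^2)\ge e$. Equality holds when $\omega=v$ with probability $q=\tau v^2$ and $\omega=1$ otherwise.*

*Proof.* The function $q(v)=(1-2v)/(1-v-v^2)$ decreases from $1$ to $0$ on $(0,\frac12)$. So $q(v)=\tau v^2$ has a unique root there, and the root is continuous in $\tau$. Put

$$\lambda=\frac{2-3v}{1-2v^2},\qquad h(w)=w^2(1-w)\{2-\lambda(1+w)\}.$$

Then $h'(w)=2w(2\lambda w^2-3w+2-\lambda)$. The quadratic factor has roots $v$ and $3/(2\lambda)-v$. The first is the smaller, because $6v^2-8v+3>0$. Since $h(0)=h(1)=0$, the maximum of $h$ on $[0,1]$ is $h(v)>0$. Therefore

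$$\frac{(E\omega)^2}{E(\omega^2)}\ge E(2\lambda\omega-\lambda^2\omega^2)=2\lambda-\lambda^2-\lambda E\{h(\omega)\omega^{-2}\}\ge2\lambda-\lambda^2-\lambda\tau h(v).$$

For the stated two-point law,

$$E\omega=\frac{v(2-3v)}{1-v-v^2},\qquad E(\omega^2)=\frac{v(1-2v^2)}{1-v-v^2}.$$

Thus $\lambda=E\omega/E(\omega^2)$, both inequalities are equalities, and the common value is $e$. //

Lemma 2 exhibits $e$ as a minimum over a set that grows with $\tau$, so $e$ is nonincreasing. At $v=3/7$ we have $\tau=343/171>2$ and $e=525/589$. Hence $e(k)\ge525/589>0.89$ for $k\le1$.

### Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* We first prove existence. For $0\le s\le1$ let $\omega_s=1/\max(1,s|z|/b)$, and consider

$$\Phi_s(c,B)=\Big(E\{\omega_s(c-\xi)\},\;B-E\{\omega_s^2(\xi-c)(\xi-c)^T\}\Big)$$

on the closure of the open set $\{|c|<1,\ \frac14I<B<2I\}$, with $B$ symmetric. By dominated convergence $\Phi$ is jointly continuous.

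For $s>0$ the zeros of $\Phi_s$ solve (1.2) with bound $b/s$, so by Lemma 1 none lies on the boundary. The map $\Phi_0=(c,\,B-I-cc^T)$ has the single zero $(0,I)$, where its Jacobian is the identity. Homotopy invariance of the Brouwer degree shows that $\Phi_1$ has a zero.

Now let $(c,B)$ and $(c',B')$ be solutions. By polar decomposition there is an orthogonal $O$ such that, with $M'=OB'^{-1/2}$, the matrix $A=M'M^{-1}$ is symmetric and positive definite. Lemma 1 gives $A\ge2^{-1/2}I$. Put

$$z'=M'(\xi-c')=Az+t,\qquad t=M'(c-c'),$$

and define $\omega'$ and $\phi'$ from $z'$. The rotation affects neither (A.1) nor (A.2). Write

$$S=A-I,\qquad r=\omega/\omega',\qquad g=r-1,\qquad\gamma=\|g\|_2,\qquad\Delta=\phi'-\phi.$$

The variable $r$ is bounded, and

$$r\phi'=A\phi+\omega t.\tag{A.7}$$

Moreover,

$$g>0\ \text{implies}\ |\phi'|=b,\qquad g<0\ \text{implies}\ |\phi|=b.\tag{A.8}$$

*Step 1: the two scores are close.* By (A.1), $E(\Delta)=0$ and $2E(\Delta^TA\phi)=-E(\Delta^TA\Delta)$. Also $2\Delta^T\phi'=|\Delta|^2+|\phi'|^2-|\phi|^2$, and (A.1) and (A.8) give

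$$E\{r(|\phi'|^2-|\phi|^2)\}=E\{g(|\phi'|^2-|\phi|^2)\}\ge0.$$

Multiplying (A.7) by $2\Delta^T$ and taking expectations therefore yields

$$E(r|\Delta|^2)+E(\Delta^TA\Delta)\le2E\{(\omega-\bar\omega)\Delta^Tt\}.\tag{A.9}$$

This inequality uses no condition on $b$. Completing the square gives

$$E(r|\Delta|^2)\le\sigma^2t^TA^{-1}t\le\sqrt2\,\sigma^2|t|^2.\tag{A.10}$$

*Step 2: a lower bound for $|S|_F$.* Let $w=r\phi'-\phi=S\phi+\omega t$. By (A.8) and the triangle inequality, $|w|\ge b|g|$. Since $E(w)=\bar\omega t=E(g\phi')$,

$$\bar\omega|t|\le\gamma,\qquad\sigma|t|\le\rho\gamma.\tag{A.11}$$

Consequently

$$b^2\gamma^2\le|Ew|^2+E|S\phi+(\omega-\bar\omega)t|^2\le\gamma^2+(|S|_F+\rho\gamma)^2,$$

so that

$$\beta\gamma\le|S|_F+\rho\gamma.\tag{A.12}$$

*Step 3: an upper bound for $|S|_F$.* We have $z'-rz=\Delta/\omega'$, that is, $Sz+t=gz+\Delta/\omega'$. Multiply on the right by $\xi^T$ and on the left by $M^{-1}$, and take expectations:

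$$M^{-1}SM=E\{g(\xi-c)\xi^T\}+M^{-1}E(\Delta\xi^T/\omega').\tag{A.13}$$

Let $U$ be any matrix with $|U|_F=1$. Applying (2.1) to each component of $U\xi$ gives $E(|\xi|^2|U\xi|^2)\le\kappa$, whence

$$|E\{g(\xi-c)^TU\xi\}|\le(\sqrt\kappa+\rho)\gamma.$$

Since $\omega^{-2}\le1+|z|^2/b^2$, inequality (A.2) gives $E(|U\xi|^2\omega^{-2})\le3$, and likewise for $\omega'$. By the Cauchy–Schwarz inequality, (A.10) and (A.11),

$$|E(\Delta^TU\xi/\omega')|\le\{E(r|\Delta|^2)\}^{1/2}\Big\{E\frac{|U\xi|^2}{\omega\omega'}\Big\}^{1/2}\le2^{1/4}\sqrt3\,\rho\gamma\le2.1\rho\gamma.$$

As $U$ is arbitrary and $M^{-1}\le I$, these inequalities bound the Frobenius norms of the two terms in (A.13). Because $S$ is symmetric, $|S|_F^2=\operatorname{tr}\{(M^{-1}SM)^2\}\le|M^{-1}SM|_F^2$. Hence

$$|S|_F\le(\sqrt\kappa+3.1\rho)\gamma.\tag{A.14}$$

*Step 4: comparison.* If $\gamma>0$, then (A.12), (A.14) and Lemma 1 give

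$$\beta\le\sqrt\kappa+4.1\rho<\sqrt\kappa+\tfrac32\sqrt p/\beta.$$

Multiplying by $\beta$ and using $2\beta\sqrt\kappa\le\beta^2+\kappa$, we obtain $b^2<\kappa+3\sqrt p+1$. This contradicts (2.2). Thus $\gamma=0$. Now (A.11) and (A.14) give $t=0$ and $S=0$, so $c'=c$ and $B'=B$. //

*Proof of Theorem 2.* With $G=E(\phi\xi^T)$ we have $V_{\psi_{BI}}^{-1}=G^TG$. It suffices to show that $|Gu|^2\ge e(k)$ for every unit vector $u$, with $k$ as in Lemma 1.

Let $f=u^T(\xi-c)$. Then $Gu=E(\phi f)$, so $|Gu|$ is the norm of the projection of $f$ on the span of the components of $\phi$. That span contains $\omega f=u^TM^{-1}\phi$. Write $E_f$ for expectation under the density $f^2/E(f^2)$. Then

$$|Gu|^2\ge\frac{\{E(\omega f^2)\}^2}{E(\omega^2f^2)}=E(f^2)\,\frac{(E_f\omega)^2}{E_f(\omega^2)}.$$

Here $E(f^2)\ge1$. By (A.2), $E_f(\omega^{-2};\,\omega<1)\le E_f|z|^2/b^2\le\tau$. Lemma 2 completes the proof. //

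*Proof of Theorem 3.* Transform $X$ so that $\mathcal I=I$. Put $k=\kappa_L/b^2$ and $z=m_XQ^{-1/2}X$, and let $a^{-2}$ be the smallest eigenvalue of $Q$. For a unit vector $u$, let $E_u$ denote expectation under the density $F_X(1-F_X)(u^TX)^2$. Then $\omega=\min(1,b/|z|)$ and

$$E_u|z|^2\le a^2kb^2.$$

The quadratic form of the right side of (3.1) at $u$ is $E_u(\omega^2)$. If $\frac12I\le Q\le I$, then (A.5) with $s=\frac12$ places this number in $[1-k/2,\,1]$. So the right side of (3.1) maps this set of matrices continuously into itself, and Brouwer's theorem gives a solution.

For any solution, choose $u$ with $a^{-2}=u^TQu=E_u(\omega^2)$. By (A.5), $a^{-2}\ge2s-s^2a^2k$ for $0<s\le\frac12$. The argument following (A.6) then gives $ka^2\le\tau$.

With $D=E\{F_X(1-F_X)\omega XX^T\}$, the Cauchy–Schwarz inequality and Lemma 2 now show, for every unit $u$, that

$$u^TV_{\psi_{BL}}^{-1}u=u^TDQ^{-1}Du\ge\frac{(u^TDu)^2}{u^TQu}=\frac{(E_u\omega)^2}{E_u(\omega^2)}\ge e(k).\quad//$$

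### Proofs of Theorem 4 and Corollary 4.1

The following fact is classical in substance. We include a short proof that covers discrete laws.

**LEMMA 3.** *Suppose that $\ell$ and $-\ell$ have the same law. If $(C,B)$ solves* (1.2), *then so does $(0,B)$, with almost surely the same score. All solutions give equivalent scores.*

*Proof.* Let $\Pi$ be the projection on the ball of radius $b$, so that $\phi=\Pi(M\xi+\mu)$. As for any projection on a closed convex set,

$$|\Pi(M\xi+\mu)-\Pi(M\xi)|^2\le\mu^T\{\Pi(M\xi+\mu)-\Pi(M\xi)\}.$$

The right side has mean zero, by (A.1) and symmetry. This proves the first claim. For two solutions centred at zero we have $t=0$ in (A.9), so $\Delta=0$ almost surely. //

At $\theta=0$ we have $\ell=(Y-\frac12)X$, with $Y$ independent of $X$. Equation (3.1) is then (1.2) with $C=0$ and $B=Q$.

*Proof of Theorem 4(a).* Take a one-way layout with $p$ cells, which is a reparametrization of a model with an intercept. Give the first cell probability $1/\kappa_0$ and divide the rest equally. In a cell of probability $\pi$, the vector $\xi$ is $\pm\pi^{-1/2}$ times a coordinate vector. The first cell is the least likely, so $\kappa=\kappa_0$.

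If there is a solution, we may take $C=0$. The values of $\phi$ in the other cells then lie in a hyperplane through the origin. If $u$ is its unit normal, then $1=E\{(u^T\phi)^2\}\le b^2/\kappa_0$. //

*A construction for parts (b) and (c).* Let $d=p-2$. An observation is of type $j$ with probability $\pi_j$, and for type $j$

$$X=2\big(\sqrt h,\ \pm\sqrt{s_j},\ \pm\sqrt{t_j}\,u_J^T\big)^T.$$

Here the signs are fair, $u_J$ is uniform on the coordinate vectors of $\mathbb R^d$, and these choices are independent. The first coordinate is constant and serves as the intercept.

Choose weights $\omega_0=1$ and $0<\omega_j<1$ for $j\ge1$, and require

$$h\sum\pi_j\omega_j^2=1,\qquad\sum\pi_j\omega_j^2s_j=1,\qquad\sum\pi_j\omega_j^2t_j=d,\tag{A.15}$$

$$h+s_0+t_0\le b^2,\qquad h+s_j+t_j=b^2/\omega_j^2\quad(j\ge1).\tag{A.16}$$

Then $(C,B)=(0,I)$ solves (1.2), and type $j$ receives weight $\omega_j$.

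By sign symmetry, $\mathcal I$, $D_{\psi_{BI}}$ and the matrix defining $\kappa$ are all diagonal. Put $\bar s=\sum\pi_js_j$ and $\bar t=\sum\pi_jt_j$. For type $j$,

$$|\xi|^2=L_j=1+s_j/\bar s+d\,t_j/\bar t.$$

Therefore

$$\kappa=\max\Big\{p,\ \sum\frac{\pi_js_j}{\bar s}L_j,\ \sum\frac{\pi_jt_j}{\bar t}L_j\Big\}.\tag{A.17}$$

The efficiency of $\psi_{BI}$ for the second coefficient is

$$\Big(\sum\pi_j\omega_js_j\Big)^2\Big/\bar s.\tag{A.18}$$

*Proof of Theorem 4(b).* Choose $\alpha\in(0,1)$ with $k=4\alpha/(1+\alpha)^2$, so that $\tau=4\alpha/(1+\alpha)$. Let $v$ and $q$ be as in Lemma 2, and put $\nu=1/(1-q+qv^2)$. Take $b=d$ and three types, with

$$\pi_1=\alpha/d,\quad\pi_2=d^{-3/2},\quad\pi_0=1-\pi_1-\pi_2,\qquad\omega_1=2^{-1/2},\quad\omega_2=v,$$

$$s_0=\nu(1-q)/\pi_0,\qquad s_1=0,\qquad s_2=\nu q/\pi_2.$$

The middle equation of (A.15) holds, and $\bar s=\nu$. Define $h$ by the first equation of (A.15), then $t_1$ and $t_2$ by (A.16), and then $t_0$ by the last equation of (A.15). As $d\to\infty$,

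$$h\to1,\qquad t_1\sim2d^2,\qquad t_2\sim d^2/v^2,\qquad t_0\sim(1-\alpha)d,\qquad\bar t\sim(1+\alpha)d.$$

For large $d$ these numbers are positive and the inequality in (A.16) holds. Moreover,

$$\frac{(L_0,L_1,L_2)}{b^2}\to\frac{(0,\ 2,\ v^{-2})}{1+\alpha}.$$

The proportions $\pi_js_j/\bar s$ are $(1-q,\,0,\,q)$, and the proportions $\pi_jt_j/\bar t$ tend to $(1-\alpha,\,2\alpha,\,0)/(1+\alpha)$. After division by $b^2$, the three terms of (A.17) therefore tend to

$$0,\qquad\frac{\tau}{1+\alpha}=k,\qquad\frac{4\alpha}{(1+\alpha)^2}=k.$$

Thus $\kappa/b^2\to k$. Finally, (A.18) equals $(1-q+qv)^2/(1-q+qv^2)$, which is $e(k)$ by Lemma 2. //

*Proof of Theorem 4(c).* Fix $p$ and $b$. For small $\delta>0$ take two types, with

$$\pi_1=(1-\delta)d/b^2,\qquad\pi_0=1-\pi_1,\qquad\omega_1=\delta,\qquad s_1=1/\delta.$$

The equalities in (A.15) and (A.16) determine the other constants. In particular,

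$$\pi_0s_0=1-\pi_1\delta,\qquad\pi_0t_0=\delta d+\pi_1(\delta^2h+\delta)>0.$$

As $\delta\to0$, we have $t_1\sim b^2/\delta^2$ and $h+s_0+t_0\to2b^2/(b^2-d)$. This limit is less than $b^2$ because $b^2>d+2$. So the construction is valid for small $\delta$.

The proportions $\pi_1s_1/\bar s$ and $\pi_1t_1/\bar t$ tend to one, while $L_0\to1$ and $L_1\to1+b^2(d+1)/d$. Hence

$$\kappa\to1+b^2(p-1)/(p-2).$$

The efficiency (A.18) is $(\pi_0s_0+\pi_1)^2/(\pi_0s_0+\pi_1/\delta)$, which tends to zero.

For the competitor, put $\lambda=(b^2-1)\pi_1/(d+1)$, which lies in $(0,1)$. Let $\psi$ have the same coordinate signs as $\ell$. Give its three blocks the squared lengths

$$\Big(1,\ \frac{\lambda}{\pi_1},\ \frac{d\lambda}{\pi_1}\Big)\ \text{ for type 1},\qquad\Big(1,\ \frac{1-\lambda}{\pi_0},\ \frac{d(1-\lambda)}{\pi_0}\Big)\ \text{ for type 0}.$$

Then $\psi$ is $Y-\frac12$ times a function of $X$, and $W_\psi=I$. For type 1, $|\psi|^2=b^2$. Since $E|\psi|^2=p<b^2$, the constant value of $|\psi|^2$ for type 0 is smaller. Thus $s(\psi)=b$.

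The matrix $E(\psi\xi^T)$ is diagonal. Its first entry is $1$ and the others are $\sqrt\lambda+o(1)$. Therefore $\operatorname{eff}(\psi)\to(1-b^{-2})\,d/(d+1)$, as required. //

*Proof of Theorem 4(d).* Let $X=(1,T)^T$, with $T$ symmetric and $E(T^2)=1$. With $\zeta$ as in (3.2), let $T^2=b^2/\zeta$ on an event $H$ of probability $k\zeta^2/b^2$, and let $T^2$ be constant off $H$. Then $\xi=(2Y-1)X$ and

$$\kappa=1+E(T^4)=kb^2+O(1).$$

Let $s(\psi)\le b$ and $\phi=W_\psi^{-1/2}\psi$. Then

$$\operatorname{eff}(\psi)^{1/2}\le|E(\phi\xi_2)|=E(f\xi_2),$$

where $f=u^T\phi$ for a suitable unit vector $u$. We have $E(f^2)=1$ and $|f|\le b$.

Put $w=\{E(f^2;H)\}^{1/2}$, so that $w^2\le k\zeta^2$. Since $E(\xi_2^2;H)=k\zeta$, the Cauchy–Schwarz inequality on $H$ and on its complement gives

$$E(f\xi_2)\le w(k\zeta)^{1/2}+(1-w^2)^{1/2}(1-k\zeta)^{1/2}.$$

The right side increases on $0\le w\le(k\zeta)^{1/2}$. As $\zeta<1$, it is at most its value at $w=k^{1/2}\zeta$, which is $e^*(k)^{1/2}$. //

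*Proof of Corollary 4.1.* Since $p\le\kappa=O(b^2)$, we have $\sqrt p/b^2\to0$. If $k<1$, then (2.2) eventually holds. Theorem 2, with the continuity and monotonicity of $e$, gives $\liminf\operatorname{eff}(\psi_{BI})\ge e(k)$. Theorem 4(b) attains this value.

If $k\ge1$, apply Theorem 4(c) with $b=p\to\infty$ and $\varepsilon=1/p$. For $\psi_{BL}$, use Theorem 3 and the same designs. //

## References

Dudley, R. M., Sidenko, S. & Wang, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* 37, 939–60.

Dümbgen, L., Pauly, M. & Schweizer, T. (2015). M-functionals of multivariate scatter. *Statist. Surveys* 9, 32–105.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. & Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. New York: Wiley.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

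Huber, P. J. (1981). *Robust Statistics*. New York: Wiley.

Kent, J. T. & Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 2102–19.

Kent, J. T., Tyler, D. E. & Vardi, Y. (1994). A curious likelihood identity for the multivariate $t$-distribution. *Commun. Statist. Simul. Comput.* 23, 441–53.

Krasker, W. S. & Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *J. Am. Statist. Assoc.* 77, 595–604.

Künsch, H. R., Stefanski, L. A. & Carroll, R. J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *J. Am. Statist. Assoc.* 84, 460–6.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 51–67.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46, 2871–903.

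Móri, T. F., Rohatgi, V. K. & Székely, G. J. (1993). On multivariate skewness and kurtosis. *Theory Probab. Appl.* 38, 547–51.

Müller, C. (1998). Optimum robust testing in linear models. *Ann. Statist.* 26, 1126–46.

Rieder, H. (1994). *Robust Asymptotic Statistics*. New York: Springer.

Ruppert, D. (1985). On the bounded-influence regression estimator of Krasker and Welsch. *J. Am. Statist. Assoc.* 80, 205–8.

Stefanski, L. A., Carroll, R. J. & Ruppert, D. (1985). Optimally bounded score functions for generalized linear models with applications to logistic regression. Report AFOSR-TR-85-0866. Published in *Biometrika* 73 (1986), 413–24. Equation numbers cited here refer to the report.

Tyler, D. E. (1988). Some results on the existence, uniqueness, and computation of the M-estimates of multivariate location and scatter. *SIAM J. Sci. Statist. Comput.* 9, 354–62.

**Table 1.** Limiting worst-case efficiency $e(k)$ of $\psi_{BI}$ and $\psi_{BL}$, and the ceiling $e^*(k)$ on the guarantee of any score with the same bound.

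| $k$ | 0.25 | 0.50 | 0.75 | 0.90 | $\uparrow1$ |
|---|---|---|---|---|---|
| $e(k)$ | 0.984 | 0.965 | 0.942 | 0.922 | 0.892 |
| $e^*(k)$ | 0.984 | 0.966 | 0.947 | 0.935 | 0.926 |
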